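# How Much of the Past Does a Value Function Need? Tight Worst-Case Bounds for Two-Agent Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-agent planning, a value function summarizes the future without reference to earlier decisions. Oliehoek, Spaan and Vlassis (2008) showed that this fails in decentralized POMDPs: the optimal Q-value function depends on the past joint policy, which at stage $t$ ranges over a doubly exponential set $\Phi^t$. They conjectured that this difficulty is inherent. We determine how far the dependence can be compressed, for two agents, nonnegative rewards and a fixed number $q$ of states, when observations may depend on the state transition.

The task is to represent the optimal values of all past policies within a factor $c$ and an additive $2^{-t}$. The remaining stages are arbitrary and may have any number of actions. For $c<q$, this takes $|\Phi^t|^{e(c)}$ bits in the worst case, up to an arbitrarily small error in the exponent. The function $e$ is explicit, does not depend on $q$, and equals $1/c$ at integers. At $c=q$ the requirement drops to $O(t)$ bits. The upper bound comes from a new family of admissible heuristics, and the lower bound holds for every representation. We also prove that a planner that accesses the last stage only by solving its Bayesian game must, in the worst case, try $|\Phi^t|^{1-\eta}$ past policies to find an optimal one. This holds for every $\eta>0$, already with two states.

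## 1. Introduction

Dynamic programming divides a sequential decision problem into a past and a future, and replaces the future by a value function. Its success depends on that function being small. For a Markov decision process, one number per state suffices. For a partially observable one (POMDP) with a fixed number of states, a modest grid of beliefs gives an accurate approximation, however complicated the future may be. In this article we ask how large a value function must be when control is decentralized.

### 1.1 Value Functions and Past Policies

Oliehoek, Spaan and Vlassis (2008), abbreviated OSV here, developed the theory of Q-value functions for decentralized POMDPs (Dec-POMDPs). Their sequentially rational $Q^*$ takes the entire past joint policy as an argument, and their dynamic program solves one Bayesian game for each such policy. They saw no way around this enumeration and conjectured that the problem is inherent to decentralized decision making (OSV, Section 4.3.3). As alternatives they studied the upper bounds $Q_{\rm BG}\le Q_{\rm POMDP}\le Q_{\rm MDP}$, which do not take the past policy as an argument.

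This leaves a wide gap. The past acts on future dynamics and rewards only through the state. With few states, one may therefore hope that most past policies are nearly interchangeable, so that $Q^*$ has a small and accurate approximation.

### 1.2 Contributions

We settle this question in the worst case for two agents and nonnegative rewards. Let $q$ be the number of states, and let $c$ be the factor by which the value of a past policy may be overestimated, apart from an additive $2^{-t}$. Let

$$
e(c)=\frac1{j+1}\left(1+\sqrt{\frac{j+1-c}{jc}}\right),\qquad j=\lfloor c\rfloor. \tag{1.1}
$$

| $c$ | 1 | 1.1 | 1.5 | 2 | 2.5 | 3 | 4 |
|---|---|---|---|---|---|---|---|
| $e(c)$ | 1 | 0.952 | 0.789 | 1/2 | 0.439 | 1/3 | 1/4 |

First, we construct admissible heuristics that achieve factor $c$ with $|\Phi^t|^{e(c)+o(1)}$ bits (Theorem 4.1).

Second, we prove that no representation has a better exponent for any $c<q$ (Theorem 5.1). For $c\ge q$, one number per state suffices. Having few states therefore does not improve the exponent at all until the permitted factor reaches the number of states. With two states, factor $2$ costs two numbers, while factor $1.99$ can cost more than $|\Phi^t|^{1/2}$ bits.

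Third, we prove a worst-case form of the OSV conjecture (Theorem 6.1). A planner that learns about the last stage only by solving Bayesian games for past policies of its choice needs $|\Phi^t|^{1/c-\eta}$ of them to do better than factor $c$, for any $1<c<q$ and $\eta>0$.

The hard models are stage-dependent, and their observations depend on the state transition (Section 2.1 discusses this convention). Their first $t$ stages have action and observation sets that depend on $q,c,\eta$ but not on $t$. The action sets of their last stage grow with $t$. No complexity-theoretic assumption is used.

### 1.3 Overview of Article

Section 2 defines the model, and Section 3 discusses earlier work. Section 4 gives the compressed value functions. Sections 5 and 6 prove the two lower bounds, and Section 7 concludes. Appendix A proves three lemmas used by both lower bounds.

## 2. Decentralized POMDPs

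### 2.1 Formal Model

We cut a two-agent Dec-POMDP at stage $t$ and describe the two parts separately.

**Definition 2.1.** A *prefix* $M$ of length $t$ consists of:

- a set $S$ of $q$ states, with an initial distribution;
- an action set $A$ and an observation set $O$, used by each agent, with $|A|,|O|\ge2$;
- kernels $P_k(s',o_1,o_2\mid s,a_1,a_2)$ for stages $k=0,\dots,t-1$.

A *past joint policy* $\varphi\in\Phi^t$ specifies, for each agent, an action for each of its own observation histories of length less than $t$. Thus

$$
|\Phi^t|=|A|^{2(|O|^t-1)/(|O|-1)}. \tag{2.1}
$$

As in Goldman and Zilberstein (2004), observations may depend on both $s$ and $s'$. OSV let them depend only on $s'$ and the joint action. Our upper bounds include that case. Our lower bounds transfer to it with $q^2$ states, by recording $(s,s')$ in the state. The added component affects neither later transitions nor rewards.

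**Definition 2.2.** A *continuation* is a function $R:S\times B_1\times B_2\to[0,1]$, where $B_1,B_2$ are arbitrary finite sets.

We view $R$ as the reward of a final stage $t$. This also covers any longer future whose total reward lies in $[0,1]$: take $B_i$ to be agent $i$'s sub-tree policies and $R$ their expected return. Rewards in the prefix play no part, and we set them to zero.

### 2.2 The Value of a Past Policy

A past policy induces a Bayesian game with identical payoffs, whose types are the observation histories $\vec o_i\in O^t$. Its value is

$$
V_R(\varphi)=\max_{f:O^t\to B_1,\ g:O^t\to B_2}\ \mathbb E_\varphi\, R\big(s^t,f(\vec o_1),g(\vec o_2)\big). \tag{2.2}
$$

This is the quantity that an admissible heuristic for multiagent A\* must bound from above. In the notation of OSV,

$$
V_R(\varphi)=\sum_{\vec\theta^{\,t-1}}P(\vec\theta^{\,t-1}\mid\varphi)\,Q^*(\vec\theta^{\,t-1},\varphi), \tag{2.3}
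$$

where the sum is over joint action-observation histories.

**Definition 2.3.** For $c\ge1$, a function $\widehat V$ is a *$c$-approximation* of $V_R$ if

$$
V_R(\varphi)\le\widehat V(\varphi)\le c\,V_R(\varphi)+2^{-t}\qquad\text{for all }\varphi\in\Phi^t.
$$

We write ${\rm size}_c(M)$ for the least $b$ such that some set of at most $2^b$ functions contains a $c$-approximation of $V_R$ for every continuation $R$.

In other words, $b$ bits describe the approximation to a decoder that knows the prefix and has unlimited computing power. Tables, sets of $\alpha$-vectors, interpolation schemes and neural networks are all covered. By (2.3), a lower bound on ${\rm size}_c$ also applies to entrywise approximations of $Q^*$. The additive term is there to allow rounding.

### 2.3 The Exponent

For $0<\mu\le1$, let $\Gamma(\mu)$ be the maximum of $\sum_i x_i^2$ over finite sequences with $0\le x_i\le\mu$ and $\sum_i x_i\le1$. By convexity, the maximum is attained by making as many terms as possible equal to $\mu$:

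$$
\Gamma(\mu)=j\mu^2+(1-j\mu)^2,\qquad j=\lfloor1/\mu\rfloor.
$$

The function $\Gamma$ is continuous and strictly increasing, and $\Gamma(1/j)=1/j$. Solving the quadratic shows that (1.1) is $e(c)=\Gamma^{-1}(1/c)$. In particular, $e(c)>1/q$ exactly when $c<q$.

## 3. Overview of Earlier Work

### 3.1 Statistics and Heuristics

Oliehoek (2013) replaced the past policy by a sufficient plan-time statistic. Dibangoye, Amato, Buffet and Charpillet (2016) exploited convexity of the value in the resulting occupancy state. These methods share values between past policies and can be very effective. Theorem 5.1 limits what any such sharing can guarantee.

Admissible heuristics are usually obtained by revealing the state or the joint history to the agents (Szer, Charpillet & Zilberstein, 2005; OSV; Koops, Junges & Jansen, 2024). The state-revealing bound used in Proposition 4.1 comes from this line of work.

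### 3.2 Hardness Results

Finite-horizon Dec-POMDPs are NEXP-complete (Bernstein, Givan, Immerman & Zilberstein, 2002) and remain NEXP-hard to approximate (Rabinovich, Goldman & Rosenschein, 2003). These results concern running time on growing state spaces.

Closer to our question, Gensbittel, Pęski and Renault (2022) proved that two-player information structures on a fixed state space are not totally bounded when compared by their values in zero-sum games. Our setting has identical payoffs, and the information structures must all be generated by policies in one model. We know of no earlier determination of the trade-off between size and accuracy, or of its threshold at the number of states.

### 3.3 Origins of the Techniques

Splitting variables into groups, as in Section 4, is a standard device in exponential-time approximation (e.g., Bourgeois, Escoffier & Paschos, 2011). The exponent $1/c$ arises for a related reason in frameproof codes (Blackburn, 2003).

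The idea that two isolated parties can store information for a verifier with little memory goes back to Feige and Shamir (1992). Our analysis of false reports is in the spirit of split-state non-malleable codes, particularly those based on expanders (Rasmussen & Sahai, 2020). We also use Paley-type matrices, a Johnson-type bound, and the description of a solution by a small sample (Arora, Karger & Karpinski, 1999). The versions we need are proved below.

## 4. Compressed Value Functions

We begin with two cases in which few states do help.

**Proposition 4.1.** *Fix $q$, and let $M$ be a prefix of length $t$ with $q$ states.*

1. *If $c\ge q$, then ${\rm size}_c(M)\le q(t+1)$.*
2. *If the agents pool their histories at stage $t$, the resulting value has a $c$-approximation of $O(t^{q+1})$ bits for every fixed $c>1$.*

*Proof.* (1) Let $r(s)=\max_{b_1,b_2}R(s,b_1,b_2)$. The $Q_{\rm MDP}$ bound $\sum_sP(s^t=s\mid\varphi)\,r(s)$ is at least $V_R(\varphi)$. Each of its $q$ terms is at most $V_R(\varphi)$, since the agents can always play the joint action that is best for $s$. Store each $r(s)$ rounded up to a multiple of $2^{-t}$.

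(2) The pooled value is the expectation of $J(\beta)=\max_{b_1,b_2}\sum_s\beta(s)R(s,b_1,b_2)$ at the joint belief $\beta$. Round each coordinate of $\beta$ up to the grid $\{1,c^{-1},\dots,c^{-m}\}$, where $m=O(t)$ satisfies $c^{-m}\le2^{-t-1}/q$. The rounded vector $\hat\beta$ satisfies $J(\beta)\le J(\hat\beta)\le cJ(\beta)+2^{-t-1}$. Store $J$ at the $(m+1)^q$ grid points, rounded up to multiples of $2^{-t-1}$. ∎

For the general case, we split the Bayesian game into smaller games, each of which depends on only part of the past policy.

**Theorem 4.1 (Compression).** *Fix $A$, $O$ and $c\ge1$. Every prefix $M$ of length $t$, with any number of states, satisfies*

$$
{\rm size}_c(M)\le|\Phi^t|^{e(c)+o(1)}\qquad(t\to\infty).
$$

*Proof.* Let $r=\lfloor t/2\rfloor$ and $K=|O|^r$, and identify $O^r$ with $\mathbb Z_K$. The *class* of a history is its first $r$ observations. For $I,I'\subseteq\mathbb Z_K$, define $V^{I,I'}(\varphi)$ as in (2.2), but with reward paid only if agent 1's class is in $I$ and agent 2's class is in $I'$.

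Let $\ell=\lceil e(c)K\rceil$. Partition $\mathbb Z_K$ into intervals $I_1,\dots,I_m$ of length $\ell$, the last possibly shorter. Define

$$
\widehat V(\varphi)=\frac c{K^2}\sum_{x,y\in\mathbb Z_K}\ \sum_{j=1}^mV^{I_j+x,\ I_j+y}(\varphi). \tag{4.1}
$$

*Accuracy.* For fixed $x,y$, the $m$ games in the inner sum involve disjoint sets of types for each agent. Their solutions can therefore be played together. Since rewards are nonnegative, the inner sum is at most $V_R(\varphi)$. Hence $\widehat V\le cV_R$.

*Admissibility.* Use an optimal pair for (2.2) in every restricted game. For uniformly random shifts, any given pair of classes is counted with probability

$$
\sum_j(|I_j|/K)^2=\Gamma(\ell/K)\ge1/c.
$$

Hence $\widehat V\ge V_R$.

*Size.* The probability of a state and a joint history depends only on the actions taken along that history. So $V^{I,I'}(\varphi)$ depends only on the actions at histories shorter than $r$, on agent 1's actions in classes $I$, and on agent 2's actions in classes $I'$. All terms of (4.1) fit in tables with at most

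$$
K^2m\,|A|^{2K}\,|\Phi^t|^{\ell/K}=|\Phi^t|^{e(c)+o(1)}
$$

entries in total. Rounding each entry up to a multiple of $2^{-t}/(cm)$ takes $O(t)$ bits and raises $\widehat V$ by at most $2^{-t}$. ∎

If $c$ is an integer dividing $K$, then (4.1) is the average value of games in which each agent announces which of $c$ groups contains its history. The OSV hierarchy relaxes the problem by communication with a delay, and (4.1) relaxes it by communication of limited size.

## 5. A Matching Lower Bound

**Theorem 5.1 (Incompressibility).** *Let $q\ge2$, $1\le c<q$ and $\eta>0$. There are finite sets $A,O$ and a constant $v<1/c$ such that, for all large $t$, some prefix $M$ of length $t$ with $q$ states has the following property.*

*There is a set $\mathcal C\subseteq\Phi^t$ with $|\mathcal C|\ge|\Phi^t|^{e(c)-\eta}$ such that every $\mathcal F\subseteq\mathcal C$ has a $\{0,1\}$-valued continuation $R$ with*

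$$
V_R=1\ \text{ on }\mathcal F,\qquad V_R\le v\ \text{ on }\mathcal C\setminus\mathcal F.
$$

*Consequently, ${\rm size}_c(M)\ge|\Phi^t|^{e(c)-\eta}$.*

The continuations will ask the agents to show that they followed a particular past policy. The environment cannot check this directly, because it has retained only one of $q$ states. We design the observations so that the agents nevertheless can rarely pass off one policy as another.

### 5.1 The Model

Let $\varepsilon>0$ be small, with $1/\varepsilon$ an integer. Set

$$
|A|=2^{4/\varepsilon^3},\qquad L_j=\frac{2|A|^2}{\varepsilon^2}\left(\frac2{\varepsilon^2}\right)^j,\qquad L_*=L_{2/\varepsilon}.
$$

By Dirichlet's theorem, there is a prime $p\equiv1+q\pmod{q^2}$ so large that

$$
\lambda:=p^{-1/2}\le\frac1{L_0},\qquad \kappa:=\frac{3q}p\le\frac{\varepsilon^2}{8L_*}. \tag{5.1}
$$

In particular, $\lambda\le\lambda\sqrt{L_*}\le\varepsilon$. None of these constants depends on $t$.

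The integers $q$ and $(p-1)/q$ are coprime. Hence $\mathbb F_p^*$ is the direct product of subgroups $S$ and $U$ of these orders. Let $\sigma$ and $\tau$ be the projections onto $S$ and $U$. Let $Z$ contain one nonzero vector from each of the $p+1$ lines through the origin of $\mathbb F_p^2$, and write $[z_1,z_2]$ for the determinant.

- The states are the elements of $S$, and the initial state is $1$.
- The observations are $O=Z\times U$.
- The actions are quadratic forms $X^2-dY^2$, for $|A|$ distinct nonsquares $d$. These forms are irreducible, pairwise nonproportional, and nonzero on $Z$.

At each stage, the environment draws the observations $(z_1,u_1)$ and $(z_2,u_2)$ uniformly subject to

$$
z_1\ne z_2,\qquad u_1u_2=\tau\big([z_1,z_2]\,a_1(z_2)\,a_2(z_1)\big), \tag{5.2}
$$

and multiplies the state by $\sigma([z_1,z_2])$. At stage $t-1$, the forms $a_1,a_2$ are the agents' actions. At earlier stages, both are replaced by the constant $1$.

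Only the last decision rules matter. We therefore represent a past policy by a pair $\varphi=(\varphi_1,\varphi_2)$ of *rules* $O^{t-1}\to A$, and let $\Psi$ be the set of these pairs. Put

$$
n=|O|^{t-1},\qquad N=|O|^t,\qquad D=p^t.
$$

By (2.1) and $|O|\ge1/\varepsilon$,

$$
|\Psi|=|A|^{2n}\ge|\Phi^t|^{1-\varepsilon}. \tag{5.3}
$$

### 5.2 Histories as a Graph

Let $H=O^{t-1}\times A\times O$ be the set of individual histories, including the last action. For a rule $\alpha$, let $H_\alpha\subseteq H$ contain the $N$ histories consistent with $\alpha$. For a set of histories $X$, write $\nu(X)=|X|/N$.

For histories $x$ of agent 1 and $y$ of agent 2, write $x\sim y$ if (5.2) holds at every stage. In that case, let $s(x,y)$ be the product of their $t$ state increments. Let $\mathcal G_\varphi$ be the resulting bipartite graph on $H_{\varphi_1}$ and $H_{\varphi_2}$. Under $\varphi$, the joint history is a uniformly random edge $(x,y)$ of $\mathcal G_\varphi$, and $s^t=s(x,y)$.

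**Lemma 5.1 (Graph properties).** *The following hold for every $\varphi\in\Psi$.*

1. *Every $x\in H$ has exactly $D$ neighbors in $H_{\varphi_2}$. Distinct $x,x'\in H$ have at most $\kappa D$ common neighbors there. The same holds with the agents exchanged.*
2. *For real functions $F$ on $H_{\varphi_1}$ and $G$ on $H_{\varphi_2}$, with expectations taken under the uniform distributions,*
$$
\frac1{ND}\sum_{x\sim y}F(x)G(y)\le\mathbb EF\,\mathbb EG+\lambda\sqrt{\mathbb EF^2\,\mathbb EG^2}.
$$
3. *For a character $\chi$ of $S$, define the $H\times H$ matrix $W_\chi$ by $W_\chi(x,y)=\chi(s(x,y))$ if $x\sim y$, and $0$ otherwise. If $\chi$ is nontrivial, its operator norm is at most $|A|\sqrt D$.*

*Proof.* See Appendix A.1. ∎

### 5.3 Testing a Past Policy

In the *test for $\psi\in\Psi$*, the agents report histories $x'\in H_{\psi_1}$ and $y'\in H_{\psi_2}$. They win if $x'\sim y'$ and $s(x',y')$ is the true state. If they did follow $\psi$, truthful reports always win.

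Suppose they followed $\varphi$. A *partial strategy* consists of maps $f:X\to H_{\psi_1}$ and $g:Y\to H_{\psi_2}$, where $X\subseteq H_{\varphi_1}$ and $Y\subseteq H_{\varphi_2}$. Let ${\rm win}(f,g)$ be the probability that the joint history lies in $X\times Y$ and the reports win.

We will show that the useful part of any strategy is captured by one of a small family of relations. A *sketch* is a set $\Sigma\subseteq H\times H$ with at most $2N/t^2$ elements. It defines the relation

$$
\rho_\Sigma=\Big\{(x,x'):\ \big|\{(y,y')\in\Sigma: x\sim y,\ x'\sim y'\}\big|\ge\frac{3\varepsilon D}{4t^2}\Big\},
$$

and a second relation obtained by exchanging the agents. Let $\Lambda$ be the family of all these relations. It is closed under transposition, and

$$
|\Lambda|\le2(|H|^2+1)^{2N/t^2}=2^{O(n/t)}. \tag{5.4}
$$

**Definition 5.1.** The *overlap* ${\rm ov}(\alpha,\alpha')$ of two rules is the maximum of

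$$
\nu\big(\{x\in H_\alpha:(x,x')\in\rho\text{ for some }x'\in H_{\alpha'}\}\big)
$$

over all $\rho\in\Lambda$ with $|\rho\cap(H\times H_{\alpha'})|\le4N/\varepsilon$. For $\varphi,\psi\in\Psi$, put

$$
{\rm ov}(\varphi,\psi)=\tfrac12\big({\rm ov}(\varphi_1,\psi_1)+{\rm ov}(\varphi_2,\psi_2)\big).
$$

Overlap need not be symmetric. Its two essential properties are as follows.

**Lemma 5.2 (Large overlap is rare).** *For large $t$, every $\psi\in\Psi$ and every $\mu\in[0,1]$, at most $|\Psi|^{1-\mu+4\varepsilon}$ policies $\varphi\in\Psi$ satisfy ${\rm ov}(\varphi,\psi)\ge\mu$.*

**Lemma 5.3 (Winning needs overlap).** *For large $t$, every partial strategy for $\varphi$ in the test for $\psi$ has disjoint sets $X^{\rm lo},X^{\rm hi}\subseteq X$ and disjoint sets $Y^{\rm lo},Y^{\rm hi}\subseteq Y$ such that*

$$
\begin{aligned}
\nu(X^{\rm lo})&\le{\rm ov}(\varphi_1,\psi_1),&\qquad\nu(f(X^{\rm lo}))&\le{\rm ov}(\psi_1,\varphi_1),\\
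\nu(Y^{\rm lo})&\le{\rm ov}(\varphi_2,\psi_2),&\nu(g(Y^{\rm lo}))&\le{\rm ov}(\psi_2,\varphi_2),
\end{aligned} \tag{5.5}
$$

*and*

$$
{\rm win}(f,g)\le\min\big\{\nu(X^{\rm lo})\nu(g(Y^{\rm lo})),\ \nu(f(X^{\rm lo}))\nu(Y^{\rm lo})\big\}+\frac{\nu(X^{\rm hi})\nu(Y^{\rm hi})}q+8\varepsilon. \tag{5.6}
$$

*Proofs.* See Appendices A.2 and A.3. ∎

Informally, an agent can report a disguised version of its true history, but only within the overlap. Alternatively, both agents can discard information, and then they do no better than guessing the state. If they make different choices, they almost always lose.

### 5.4 Proof of Theorem 5.1

Since $e(c)>1/q$, we can choose $\mu\in[1/q,e(c))$ with $\mu>e(c)-\eta/2$. Choose $\varepsilon<\min\{\eta/12,\mu/5\}$ so small that

$$
v:=\Gamma(\mu)+10\sqrt\varepsilon<1/c.
$$

*The set $\mathcal C$.* Join distinct $\varphi,\psi\in\Psi$ if their overlap in either order is at least $\mu$. By Lemma 5.2, this graph has average degree at most $2|\Psi|^{1-\mu+4\varepsilon}$. By Turán's theorem, a graph on $m$ vertices with average degree $d$ has an independent set of size at least $m/(d+1)$. Using (5.3), for large $t$ we obtain an independent set $\mathcal C$ with

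$$
|\mathcal C|\ge|\Psi|^{\mu-5\varepsilon}\ge|\Phi^t|^{\mu-6\varepsilon}\ge|\Phi^t|^{e(c)-\eta}.
$$

*The continuations.* For $\mathcal F=\emptyset$, take $R=0$. Otherwise, each agent names a policy $\psi\in\mathcal F$ and a report for its test. The reward is $1$ if they name the same policy and win its test, and $0$ otherwise. Truthful play gives $V_R=1$ on $\mathcal F$.

*The other values.* Fix $\varphi\in\mathcal C\setminus\mathcal F$ and any strategy. Let $X_\psi,Y_\psi$ be the sets of histories at which the agents name $\psi$.

By Lemma 5.1(2) and Cauchy–Schwarz, the policies with $\nu(X_\psi)\le\sqrt\varepsilon$ together contribute at most

$$
\sum_\psi\Big(\nu(X_\psi)\nu(Y_\psi)+\lambda\sqrt{\nu(X_\psi)\nu(Y_\psi)}\Big)\le\sqrt\varepsilon+\lambda\le2\sqrt\varepsilon.
$$

At most $1/\sqrt\varepsilon$ policies remain. Apply Lemma 5.3 to each, and put

$$
a_\psi=\tfrac12\big(\nu(X_\psi^{\rm lo})+\nu(Y_\psi^{\rm lo})\big),\qquad b_\psi=\tfrac12\big(\nu(X_\psi^{\rm hi})+\nu(Y_\psi^{\rm hi})\big).
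$$

The minimum in (5.6) is at most $\nu(X_\psi^{\rm lo})\nu(Y_\psi^{\rm lo})\le a_\psi^2$. So $\psi$ contributes at most

$$
a_\psi^2+q\,(b_\psi/q)^2+8\varepsilon.
$$

Form a list containing each $a_\psi$ and $q$ copies of each $b_\psi/q$. Its sum is at most $1$, by disjointness. Every entry is at most $\mu$, because $a_\psi\le{\rm ov}(\varphi,\psi)<\mu$ and $b_\psi/q\le1/q\le\mu$. Its sum of squares is therefore at most $\Gamma(\mu)$. Adding the errors gives $V_R(\varphi)\le v$.

Finally, $cv+2^{-t}<1$ for large $t$. A $c$-approximation of $V_R$ is then at least $1$ on $\mathcal F$ and less than $1$ on $\mathcal C\setminus\mathcal F$, so it determines $\mathcal F$. Hence ${\rm size}_c(M)\ge|\mathcal C|$. ∎

These continuations have very long descriptions. That is unavoidable, since a description of $R$ is itself a representation of $V_R$. The next result needs only singly exponential continuations.

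## 6. Evaluating Past Policies

The dynamic program of OSV accesses the last stage through one operation. An *evaluation* of $\varphi\in\Phi^t$ solves the Bayesian game (2.2). It returns the value, an optimal pair $(f,g)$, and the payoff of that pair at every state and joint history. In particular, it reveals all entries $Q^*(\cdot,\varphi)$.

We consider planners that know the prefix and the sets $B_i$, but learn about $R$ only through evaluations. They may be adaptive, randomized and computationally unbounded. Planners that read the reward table directly are not covered.

**Theorem 6.1 (Enumeration is necessary).** *Let $1<c<q$ and $\eta>0$. There are finite sets $A,O$ such that, for all large $t$, there is a prefix with $q$ states and a family of continuations with $|B_i|=|O|^t+1$ for which the following holds.*

*Suppose a planner makes at most $k$ evaluations and, for every $R$ in the family, outputs with probability at least $1/2$ a policy $\varphi$ with $V_R(\varphi)>\frac1c\max V_R$. Then*

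$$
k\ge|\Phi^t|^{1/c-\eta}.
$$

*This remains true if the planner is given $Q_{\rm BG}$, $Q_{\rm POMDP}$ and $Q_{\rm MDP}$ for stages $0,\dots,t-1$.*

Taking $q=2$ and $c$ close to $1$, an exact planner of this kind needs $|\Phi^t|^{1-\eta}$ evaluations, for any prescribed $\eta>0$. The dynamic program of OSV makes $|\Phi^t|$.

*Proof.* Put $v=1/c$. Choose $\mu\in[1/q,v)$ with $\mu>v-\eta/2$. Choose $\varepsilon<\min\{\eta/12,\mu/5\}$ with $8\varepsilon<(v-\mu)(v-\varepsilon)$, and use the prefix of Section 5.1.

For $\psi\in\Psi$, define $R_\psi$ on $B_i=O^t\cup\{\text{pass}\}$, reading an element of $O^t$ as the corresponding history in $H_{\psi_i}$. If both agents pass, the reward is $v$. If exactly one passes, it is $0$. Otherwise it is $1$ if they win the test for $\psi$, and $0$ if they lose. Thus $\max V_{R_\psi}=V_{R_\psi}(\psi)=1$.

*Most evaluations give the same answer.* We claim that if ${\rm ov}(\psi,\varphi)<\mu$, then always passing is the unique optimal strategy after $\varphi$.

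Consider another strategy, which reports on sets $X,Y$, and put $r=\max\{\nu(X),\nu(Y)\}>0$. Its value is at most $v(1-r)+{\rm win}(f,g)$, so it suffices to prove ${\rm win}(f,g)<vr$. If $r<v-\varepsilon$, Lemma 5.1(2) gives

$$
{\rm win}(f,g)\le r^2+\lambda r<vr.
$$

Suppose $r\ge v-\varepsilon$. One of the two overlaps ${\rm ov}(\psi_i,\varphi_i)$ is below $\mu$. Say it is the second, as the other case is symmetric. Lemma 5.3 gives

$$
{\rm win}(f,g)\le\mu\,\nu(X^{\rm lo})+\nu(X^{\rm hi})/q+8\varepsilon\le\mu r+8\varepsilon<vr.
$$

This proves the claim.

*Counting evaluations.* Fix the planner's random choices, and answer each evaluation with the strategy of always passing and the constant payoff $v$. This determines at most $k+1$ policies, including the output. Now choose $\psi$ uniformly. By Lemma 5.2, the probability that ${\rm ov}(\psi,\varphi)\ge\mu$ for one of these policies $\varphi$ is at most $(k+1)|\Psi|^{-\mu+4\varepsilon}$.

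Outside this event all answers were correct, and the output has value exactly $v$, so the planner fails. Averaging over its random choices gives $k+1\ge\frac12|\Psi|^{\mu-4\varepsilon}$. By (5.3), this implies the stated bound for large $t$.

*The heuristics reveal nothing.* Suppose the joint history and joint action at stage $t-1$ become common knowledge at stage $t$, as $Q_{\rm BG}$ assumes. Both agents then know the actions $a_1,a_2$ taken and the actions $a_1',a_2'$ prescribed by $\psi$. They report their true observations, except that in the last one they replace

$$
u_1\ \text{ by }\ u_1\,\tau\big(a_2'(z_1)/a_2(z_1)\big),\qquad u_2\ \text{ by }\ u_2\,\tau\big(a_1'(z_2)/a_1(z_2)\big).
$$

The reports satisfy (5.2) with $a_1',a_2'$ and give the correct state. Hence $Q_{\rm BG}=1$ for every reachable joint history and joint action before stage $t$, whatever $\psi$ is. The other two heuristics lie between $Q_{\rm BG}$ and $1$, so they also equal $1$. ∎

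## 7. Conclusions

For two agents with nonnegative rewards, the values of past policies can be compressed to $|\Phi^t|^{e(c)+o(1)}$ bits at the price of a factor $c$. With transition-dependent observations and unrestricted continuations, this exponent is optimal whenever $c$ is below the number of states. From that threshold on, one number per state suffices. Enumeration of past policies is likewise optimal in the exponent among exact planners that access the last stage only by evaluations.

Several questions remain. When observations depend only on the next state and the joint action, our results give the exact exponent only for $c<\lfloor\sqrt{|S|}\rfloor$. We have not determined the exact number of evaluations needed for a fixed $c>1$. It would also be interesting to find the trade-off for more than two agents, and for long continuations whose state, action and observation sets are all bounded.

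## Appendix A. Proofs

### A.1 Graph Properties (Lemma 5.1)

**Part 1.** Construct a neighbor of $x$ one observation at a time. At each step there are $p$ choices of $z_2$, and (5.2) determines $u_2$. Agent 2's action is determined by its earlier observations. This gives $D$ neighbors.

For $x\ne x'$, take a step at which their data $(a,z,u)$ and $(a',z',u')$ differ, with $a=a'=1$ before the last step. Given the earlier part of a common neighbor, its point $z_2$ must satisfy

$$
\frac u{u'}=\tau\left(\frac{[z,z_2]\,a(z_2)}{[z',z_2]\,a'(z_2)}\cdot\frac{a_2(z)}{a_2(z')}\right).
$$

This is impossible if $(a,z)=(a',z')$. Otherwise, since $\tau$ has a kernel of size $q$, it requires

$$
[z,z_2]\,a(z_2)-\gamma\,[z',z_2]\,a'(z_2)=0
$$

for one of $q$ nonzero constants $\gamma$. By unique factorization, the left side is a nonzero homogeneous polynomial in $z_2$ of degree at most $3$. It has at most $3$ zeros in $Z$. There are thus at most $3q$ choices at this step and at most $p$ at each other step. The argument for the other agent is the same.

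**The spectrum of one step.** Let $\zeta$ be a nontrivial character of $\mathbb F_p^*$, with $\zeta(0)=0$. The $Z\times Z$ matrix with entries $\zeta([z_1,z_2])$ has rows of squared length $p$. Its rows are orthogonal: for $z\ne z'$, the map $z_2\mapsto[z,z_2]/[z',z_2]$ is a bijection from $Z\setminus\{z,z'\}$ to $\mathbb F_p^*$. All its singular values therefore equal $\sqrt p$.

Fix the actions and a character $\chi$ of $S$. Consider the $O\times O$ matrix with entry $\chi(\sigma([z_1,z_2]))$ where (5.2) holds, and $0$ elsewhere. Expanding in the characters $\xi$ of $U$, its entries are

$$
\frac1{|U|}\sum_\xi C_\xi(z_1,z_2)\,\overline{\xi(u_1)}\,\overline{\xi(u_2)},
$$

where $C_\xi$ vanishes on the diagonal and otherwise equals

$$
\chi(\sigma([z_1,z_2]))\;\xi(\tau([z_1,z_2]))\;\xi(\tau(a_1(z_2)))\;\xi(\tau(a_2(z_1))).
$$

The vectors $\bar\xi/\sqrt{|U|}$ are orthonormal, so the singular values of the matrix are those of all the $C_\xi$ together. The last two factors only multiply columns and rows by numbers of modulus $1$. Unless $\chi$ and $\xi$ are both trivial, the first two factors form a nontrivial character of $\mathbb F_p^*$, and all singular values of $C_\xi$ are $\sqrt p$. If both are trivial, $C_\xi$ is the all-ones matrix minus the identity, with singular values $p,1,\dots,1$.

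**Part 2.** Take $\chi$ trivial. The one-step matrix is $p$-regular with second singular value at most $\sqrt p$. So, given the joint past, each agent's next observation is uniform, and functions of the two next observations have correlation at most $\lambda$ in absolute value.

Let $F_k,G_k$ be the conditional expectations of $F,G$ given the first $k$ joint observations. By uniformity, $F_k$ depends only on agent 1's observations and $G_k$ only on agent 2's. Write $\Delta_kF=F_k-F_{k-1}$, and similarly for $G$. Martingale differences at different times are orthogonal, so

$$
{\rm Cov}(F,G)=\sum_k\mathbb E[\Delta_kF\,\Delta_kG]\le\lambda\sum_k\sqrt{\mathbb E(\Delta_kF)^2\,\mathbb E(\Delta_kG)^2}\le\lambda\sqrt{\mathbb EF^2\,\mathbb EG^2}.
$$

**Part 3.** For nontrivial $\chi$, every one-step matrix has norm $\sqrt p$. The matrix $W_\chi$ is the Kronecker product of $t-1$ such matrices and one $|A|\times|A|$ block matrix whose blocks are such matrices. The last factor has norm at most $|A|\sqrt p$. ∎

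### A.2 Large Overlap Is Rare (Lemma 5.2)

Fix a rule $\alpha'$, a number $\mu'\in[0,1]$, and a relation $\rho$ allowed by Definition 5.1. Let $E$ be the set of histories related to some member of $H_{\alpha'}$. Then $|E|\le4N/\varepsilon$.

Call a pair $(\vec o,a)\in O^{t-1}\times A$ *marked* if at least $\varepsilon|O|$ of its extensions lie in $E$. At most $4n/\varepsilon^2$ pairs are marked. If $\nu(E\cap H_\alpha)\ge\mu'$, then at least $(\mu'-\varepsilon)n$ of the pairs $(\vec o,\alpha(\vec o))$ are marked.

Such a rule $\alpha$ is determined by the set of marked pairs it uses and by its actions at the remaining histories. Summing over $\rho$ and using (5.4), the number of rules with ${\rm ov}(\alpha,\alpha')\ge\mu'$ is at most

$$
|\Lambda|\;2^{4n/\varepsilon^2}\,|A|^{(1-\mu'+\varepsilon)n}\le|A|^{(1-\mu'+3\varepsilon)n}.
$$

The two agents' overlaps take at most $(N+1)^2$ pairs of values. Each pair with average at least $\mu$ accounts for at most $|\Psi|^{1-\mu+3\varepsilon}$ policies. For large $t$, $(N+1)^2\le|\Psi|^\varepsilon$. ∎

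### A.3 Winning Needs Overlap (Lemma 5.3)

We use the following Johnson-type bound.

**Lemma A.1.** *Suppose $k$ subsets of a set $E$ each have size at least $a>0$, and their pairwise intersections have size at most $b$. If $|E|b\le a^2/2$, then $k\le2|E|/a$.*

*Proof.* Let $d(y)$ count the subsets containing $y$, and put $T=\sum_yd(y)\ge ka$. Then

$$
T^2\le|E|\sum_yd(y)^2\le|E|(T+k^2b)\le|E|T+T^2/2.
$$

Hence $T\le2|E|$. ∎

Now fix a partial strategy $(f,g)$. Call an edge $(x,y)\in X\times Y$ *accepted* if $f(x)\sim g(y)$. Every winning edge is accepted.

**Step 1: Light and heavy histories.** The *multiplicity* of $x\in X$ is $|f^{-1}(f(x))|$, and that of $y\in Y$ is $|g^{-1}(g(y))|$. The two agents have at most $2N$ histories in total. So one of the $2/\varepsilon$ intervals $(L_j,L_{j+1}]$ contains the multiplicities of at most $\varepsilon N$ histories.

Put $L=L_j$. Call a history *light* if its multiplicity is at most $L$, and *heavy* if it exceeds $L_{j+1}=2L/\varepsilon^2$. Let $X^{\rm hi},Y^{\rm hi}$ be the sets of heavy histories.

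**Step 2: Short lists.** For arbitrary $x,x'\in H$, define

$$
E(x')=\{y\in Y\text{ light}:x'\sim g(y)\},\qquad w(x,x')=|\{y\in E(x'):x\sim y\}|.
$$

By Lemma 5.1(1),

$$
|E(x')|\le LD,\qquad\sum_{x'\in H_{\psi_1}}|E(x')|\le ND. \tag{A.1}
$$

Let $a\ge\varepsilon D/2$. By (5.1), $L\kappa D^2\le a^2/2$.

For fixed $x'$, the sets counted by $w(x,x')$ lie in $E(x')$ and have pairwise intersections of size at most $\kappa D$. Lemma A.1 gives

$$
|\{x\in H:w(x,x')\ge a\}|\le2|E(x')|/a. \tag{A.2}
$$

For fixed $x$, these sets lie among the $D$ neighbors of $x$ in $H_{\varphi_2}$. Their pairwise intersections have size at most $L\kappa D$, because two distinct values of $x'$ have at most $\kappa D$ common neighbors in $H_{\psi_2}$, each with at most $L$ light preimages. Hence

$$
|\{x'\in H:w(x,x')\ge a\}|\le2D/a. \tag{A.3}
$$

Call $x\in X$ *matched* if $w(x,f(x))\ge\varepsilon D$. Let $X^{\rm lo}$ be the set of histories that are light and matched. Define matched histories of agent 2, and $Y^{\rm lo}$, symmetrically.

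**Step 3: A sketch.** Include each pair $(y,g(y))$ with $y$ light in $\Sigma$, independently with probability $1/t^2$. By Markov's inequality, $|\Sigma|\le2N/t^2$ with probability at least $1/2$.

The count in the definition of $\rho_\Sigma$ is a sum of at most $D$ independent indicators, with mean $w(x,x')/t^2$. By Hoeffding's inequality, it deviates from its mean by $\varepsilon D/(4t^2)$ or more with probability at most $2\exp(-\varepsilon^2D/(8t^4))$. There are only $2^{O(t)}$ pairs $(x,x')$, whereas $D=p^t$. So for large $t$, some sketch satisfies

$$
\{w\ge\varepsilon D\}\subseteq\rho_\Sigma\subseteq\{w\ge\varepsilon D/2\}.
$$

By (A.1)–(A.3) with $a=\varepsilon D/2$,

$$
|\rho_\Sigma\cap(H\times H_{\psi_1})|\le4N/\varepsilon,\qquad|\rho_\Sigma\cap(H_{\varphi_1}\times H)|\le4N/\varepsilon.
$$

The relation $\rho_\Sigma$ contains $(x,f(x))$ for every $x\in X^{\rm lo}$. Using it and its transpose in Definition 5.1 proves the first line of (5.5). The second line is symmetric.

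**Step 4: Discarding mixed edges.** We discard three kinds of accepted edges.

- *An endpoint is neither light nor heavy.* By Step 1, these edges have probability at most $\varepsilon$.
- *One endpoint is light and the other is unmatched.* An unmatched history has fewer than $\varepsilon D$ such edges. Their probability is at most $2\varepsilon$.
- *An endpoint is heavy and matched.* The heavy histories of one agent use at most $\varepsilon^2N/(2L)$ distinct reports. By (A.1) and (A.2), each report is used by at most $2L/\varepsilon$ matched histories. So each agent has at most $\varepsilon N$ heavy matched histories, and these edges have probability at most $2\varepsilon$.

Suppose a remaining accepted edge has a light endpoint. The other endpoint is then matched, hence not heavy, hence light. The first endpoint is therefore matched too. Thus, apart from probability $5\varepsilon$, accepted edges lie in $X^{\rm lo}\times Y^{\rm lo}$ or in $X^{\rm hi}\times Y^{\rm hi}$.

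**Step 5: Light edges.** Fix $x\in X^{\rm lo}$, and group its accepted neighbors in $Y^{\rm lo}$ by their reports. A group of size $d$ satisfies $d\le1+\binom d2$. The number of groups is at most the number of neighbors of $f(x)$ in $g(Y^{\rm lo})$.

Sum over $x$. There are at most $NL$ pairs of light histories in $Y$ with equal reports, and each has at most $\kappa D$ common neighbors. So the terms $\binom d2$ total at most $L\kappa ND\le\varepsilon ND$.

To count the groups, apply Lemma 5.1(2) in $\mathcal G_\psi$, with $F(x')=|f^{-1}(x')\cap X^{\rm lo}|$ and $G$ the indicator of $g(Y^{\rm lo})$. Here $\mathbb EF=\nu(X^{\rm lo})$ and $\mathbb EF^2\le L$, and $\lambda\sqrt L\le\varepsilon$. The accepted edges in $X^{\rm lo}\times Y^{\rm lo}$ therefore have probability at most

$$
\nu(X^{\rm lo})\,\nu(g(Y^{\rm lo}))+2\varepsilon.
$$

Symmetrically, they have probability at most $\nu(f(X^{\rm lo}))\,\nu(Y^{\rm lo})+2\varepsilon$.

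**Step 6: Heavy edges.** By orthogonality of characters, the probability of a win in $X^{\rm hi}\times Y^{\rm hi}$ is $\frac1q\sum_\chi T_\chi$, where

$$
T_\chi=\frac1{ND}\sum_{x\in X^{\rm hi},\ y\in Y^{\rm hi}}W_\chi(x,y)\,\overline{W_\chi(f(x),g(y))}.
$$

For trivial $\chi$, Lemma 5.1(2) gives $T_\chi\le\nu(X^{\rm hi})\nu(Y^{\rm hi})+\varepsilon$. We show that $|T_\chi|\le\varepsilon$ for every other $\chi$.

Below, $x'$ ranges over $f(X^{\rm hi})$ and $y'$ over $g(Y^{\rm hi})$. Put

$$
m_1(x')=|f^{-1}(x')|,\qquad m_2(y')=|g^{-1}(y')|,\qquad\widetilde W(x',y')=\sum_{x\in f^{-1}(x')}\ \sum_{y\in g^{-1}(y')}W_\chi(x,y).
$$

For fixed $y'$, Cauchy–Schwarz and Lemma 5.1(3) give

$$
\sum_{x'}\frac{|\widetilde W(x',y')|^2}{m_1(x')}\le\big\|W_\chi\mathbf 1_{g^{-1}(y')}\big\|_2^2\le|A|^2D\,m_2(y').
$$

Sum over $y'$, and repeat with the agents exchanged. Since $1/\sqrt{m_1m_2}\le\frac12(1/m_1+1/m_2)$, we obtain

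$$
\sum_{x',y'}\frac{|\widetilde W(x',y')|^2}{\sqrt{m_1(x')m_2(y')}}\le|A|^2ND. \tag{A.4}
$$

Next apply Lemma 5.1(2) in $\mathcal G_\psi$ to $\sqrt{m_1}$ and $\sqrt{m_2}$, extended by zero. Each has mean square at most $1$. Each has mean at most $L_0^{-1/2}$, because $\sqrt{m_i}\le m_i/\sqrt{L_0}$ for the reports of heavy histories. Hence

$$
\sum_{x'\sim y'}\sqrt{m_1(x')m_2(y')}\le ND\left(\frac1{L_0}+\lambda\right)\le\frac{2ND}{L_0}. \tag{A.5}
$$

Combining (A.4) and (A.5) by Cauchy–Schwarz,

$$
|T_\chi|\le\frac1{ND}\sum_{x'\sim y'}|\widetilde W(x',y')|\le|A|\sqrt{2/L_0}=\varepsilon.
$$

The heavy edges thus contribute at most $\nu(X^{\rm hi})\nu(Y^{\rm hi})/q+\varepsilon$. Adding the bounds of Steps 4, 5 and 6 gives (5.6). ∎

## References

Arora, S., Karger, D., & Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences, 58*.

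Bernstein, D. S., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research, 27*.

Blackburn, S. R. (2003). Frameproof codes. *SIAM Journal on Discrete Mathematics, 16*.

Bourgeois, N., Escoffier, B., & Paschos, V. Th. (2011). Approximation of max independent set, min vertex cover and related problems by moderately exponential algorithms. *Discrete Applied Mathematics, 159*.

Dibangoye, J. S., Amato, C., Buffet, O., & Charpillet, F. (2016). Optimally solving Dec-POMDPs as continuous-state MDPs. *Journal of Artificial Intelligence Research, 55*.

Feige, U., & Shamir, A. (1992). Multi-oracle interactive protocols with constant space verifiers. *Journal of Computer and System Sciences, 44*.

Gensbittel, F., Pęski, M., & Renault, J. (2022). Value-based distance between information structures. *Theoretical Economics, 17*.

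Goldman, C. V., & Zilberstein, S. (2004). Decentralized control of cooperative systems: Categorization and complexity analysis. *Journal of Artificial Intelligence Research, 22*.

Koops, W., Junges, S., & Jansen, N. (2024). Approximate Dec-POMDP solving using multi-agent A\*. In *Proc. IJCAI*.

Oliehoek, F. A. (2013). Sufficient plan-time statistics for decentralized POMDPs. In *Proc. IJCAI*.

Oliehoek, F. A., Spaan, M. T. J., & Vlassis, N. (2008). Optimal and approximate Q-value functions for decentralized POMDPs. *Journal of Artificial Intelligence Research, 32*, 289–353.

Rabinovich, Z., Goldman, C. V., & Rosenschein, J. S. (2003). The complexity of multiagent systems: The price of silence. In *Proc. AAMAS*.

Rasmussen, P. M. R., & Sahai, A. (2020). Expander graphs are non-malleable codes. In *Proc. Conference on Information-Theoretic Cryptography*.

Szer, D., Charpillet, F., & Zilberstein, S. (2005). MAA\*: A heuristic search algorithm for solving decentralized POMDPs. In *Proc. UAI*.
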